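\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Prescribed Performance Control of Uncertain Nonlinear Systems under Unknown Delays, and the Achievable Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a memoryless prescribed performance controller for uncertain nonlinear systems of relative degree $n$ with delayed measurements and inputs. The delays may be unknown and merely measurable, given a bound $\tau$ on their total size. The input matrix may be any bounded, uniformly sign definite matrix with known sign and bounds. For nonlinearities of linear growth, internal dynamics of linear gain, and $\tau$ below a threshold independent of the initial data, all signals are bounded and the deviation from the envelope is bounded a priori. For Lipschitz histories starting inside the envelope, the deviation can be made of order $\tau$, which is the optimal order. For a fixed plant with bounded-input bounded-state internal dynamics and admissible initial data, no growth condition is needed, and the nominal envelope is kept for small $\tau$. When the unmatched terms are bounded, we also determine the delay margin over all causal controllers with known constant delays, exactly for $n=1$ and asymptotically in the growth constant for $n\ge2$. The memoryless controller reaches the fraction $1/\ee$ of this margin, in the same sense, without knowing the delays.
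\end{abstract}

\section{Introduction}

A feedback loop that is closed over a network acts late, and on outdated measurements~\cite{Heemels}. Stabilization under such delays has been studied extensively, both with predictors~\cite{KK} and with memoryless or adaptive feedback for limited delays~\cite{ZhaoLin,YuLin}. In tracking problems one would like more than stability, namely an error that stays in an envelope chosen by the user. Without delays, this is achieved by funnel control~\cite{IRS,BIR} and by prescribed performance control (PPC)~\cite{BR08,BR14}. Both use a gain that is unbounded at the boundary of the envelope, which makes them sensitive to delays.

Several remedies exist. Under feasibility conditions, the bang-bang funnel controller tolerates constant delays~\cite{LT}. Related thresholds are known for sampling~\cite{Lanza} and for an artificial delay that replaces velocity measurements~\cite{PJ}. PPC with a known measurement delay and an unknown input delay was considered in~\cite{BiRo}, although according to~\cite{BBHR} that design ensures bounded signals only for relative degree one. A Lyapunov--Krasovskii design for unknown input delays is reported in~\cite{CSL}. For a first order kinematic model, \cite{Flores} widens the envelope so as to cap the gain and derives an explicit admissible delay.

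The closest work is that of Berger, Bikas, Hachmeister and Rovithakis~\cite{BBHR}. For arbitrary relative degree $n$, their Theorem~1 asserts that all signals are bounded and that a corrected tracking error stays in the envelope. It requires exactly known delays, with a constant measurement delay and a slowly varying input delay. The relative uncertainty $\theta$ of the input matrix must be below $1/2$, and relaxing the conditions on this matrix is left open in~\cite[Rem.~6]{BBHR}. The admissible delay is below $2^{-n}/(nL+1)$, where $L$ is the growth constant of the plant. The correction is estimated in terms of the supremum of the input, for which no bound is stated.

We improve this theorem by means of a different controller. Under linear growth and a smallness condition on the delay bound, Theorem~\ref{thm:main} admits unknown measurable delays, every $\theta<1$ and every initial history, and it bounds the correction a priori. Theorem~\ref{thm:local} removes the growth conditions and the boundedness of the input matrix, with a delay bound that depends on the plant and the data. If the unmatched terms are bounded, then delays of order $(1-\theta)/(\sqrt n L+n^{3/2})$ are admissible. This range contains that of~\cite{BBHR} when the same $L$ is used (Proposition~\ref{prop:range} and Remark~\ref{rem:source}). For this class, an impossibility result (Theorem~\ref{thm:conv}) and a variant of our controller for known constant delays show that the best possible margin is $(1-\theta)/L$ for $n=1$, and is asymptotic to $(1-\theta)/(2L)$ as $L\to\infty$ for $n\ge2$.

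The design combines the PPC cascade of~\cite{BR14} with the Yosida approximation~\cite{Brezis} of its barrier functions. It shares the idea of a bounded gain with~\cite{Flores} and that of a corrected error with~\cite{BiRo,BBHR}. The analysis uses the classical $1/\ee$ nonoscillation criterion for delay equations~\cite{GL}. The impossibility proof is in the tradition of converse small-gain theorems~\cite{DO} and of work on the limits of feedback~\cite{XG}.

\paragraph{Notation}
By $\|\cdot\|$ we denote the Euclidean norm and its induced norm, and by $\|\cdot\|_\infty$ its essential supremum over time. The space $\mathcal W^{1,\infty}$ consists of the bounded Lipschitz functions. We write $a_+=\max\{a,0\}$, and $\ee$ is Euler's number. If $W(p)$ is a proper stable rational function and $w$ is the impulse response of its strictly proper part, then $\|W\|_1:=|W(\infty)|+\int_0^\infty|w(t)|\dd t$. This norm is submultiplicative and bounds the gain of $W$ on $\R^m$-valued signals in the supremum norm.

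\section{Problem statement}

\paragraph{System class}
We study the systems of~\cite{BBHR}, written in vector form as
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_j(t)&=f_j(t,\bar x_j(t))+x_{j+1}(t),\qquad j=1,\dots,n-1,\\
\dot x_n(t)&=f_n(t,x(t),\eta(t))+G(t,x(t),\eta(t))\,u(t-\tau_u(t)),\\
\dot\eta(t)&=h(t,x(t),\eta(t)).
\end{aligned}
\end{equation}
Here $x_j(t),u(t)\in\R^m$, $\eta(t)\in\R^q$, $\bar x_j=(x_1,\dots,x_j)$ and $x=\bar x_n$. The output is $y=x_1$. The functions $f_j,G,h$ are piecewise continuous in $t$ and locally Lipschitz in the state, uniformly on compact time intervals. They are bounded, uniformly in $t\ge0$, on bounded sets of states. At time $t$ the controller receives $x(t-\tau_s(t))$. With $\tau$ as in Assumption~\ref{A2}, the initial data are a continuous history $x|_{[-\tau,0]}=\varphi=(\varphi_1,\dots,\varphi_n)$ and $\eta(0)=\eta^0$, and $u(t)=0$ for $t<0$. Solutions are locally absolutely continuous for $t\ge0$ and satisfy~\eqref{eq:sys} almost everywhere.

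\begin{assumption}\label{A1}
There are $\ell,d,d_0,\gamma,\bar\eta\ge0$ such that
\[
\|f_j(t,\bar x_j)\|\le\ell\|\bar x_j\|+d_0\quad(j<n),\qquad
\|f_n(t,x,\eta)\|\le d(\|x\|+\|\eta\|)+d_0,
\]
and such that, for each continuous $\xi$, the solution of $\dot\eta=h(t,\xi,\eta)$, $\eta(0)=\eta^0$, is global and satisfies $\|\eta(t)\|\le\gamma\sup_{[0,t]}\|\xi\|+\bar\eta$. We fix a \emph{growth constant} $L\ge d(1+\gamma)$.
\end{assumption}

We call $f_1,\dots,f_{n-1}$ the unmatched terms. They are bounded if $\ell=0$. For $n=1$ we take $\ell=0$.

\begin{assumption}\label{A2}
The delays $\tau_s,\tau_u:\R_{\ge0}\to\R_{\ge0}$ are Borel measurable, and a number $\tau\ge\sup\tau_s+\sup\tau_u$ is known.
\end{assumption}

In particular, the delays may jump, and signals may arrive out of order.

\begin{assumption}\label{A3}
An invertible matrix $S$ is known such that $\|G(t,x,\eta)S^{-1}-I_m\|\le\theta<1$ for all $(t,x,\eta)$.
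\end{assumption}

\begin{remark}
Suppose that $\|G\|\le\bar g$ and $\pm v^\top Gv\ge g\|v\|^2$ for all $v$, where $g>0$. Then Assumption~\ref{A3} holds with $S=\pm(\bar g^2/g)I_m$ and $\theta^2=1-g^2/\bar g^2$, as one sees by expanding $\|GS^{-1}v-v\|^2$. The value $\theta=1$ would admit $G=0$.
\end{remark}

\paragraph{Control objective}
Let $y_d,\psi\in\mathcal W^{1,\infty}(\R_{\ge0},\R^m)$ with $\inf_t\psi_i(t)>0$ for all $i$. All signals should be bounded, and the nominal objective is
\begin{equation}\label{eq:goal}
|y_i(t)-y_{d,i}(t)|<\psi_i(t),\qquad t\ge0,\quad i=1,\dots,m.
\end{equation}
If the envelope is too narrow for the delay, then~\eqref{eq:goal} cannot be guaranteed, and we ask for an a priori bound on its violation. The controller should use neither the nonlinearities nor derivatives of $y_d$.

\section{Controller design}

Choose $\eps_j,\kappa_j,\lambda_j>0$ for $j=1,\dots,n$, with $\eps_1\le\inf_{i,t}\psi_i(t)$, and define
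\begin{equation}\label{eq:B}
R_j(b)=\frac{\eps_jb}{\kappa_j+b}+\tau\lambda_jb\quad(b\ge0),\qquad
B_j(z)=R_j^{-1}(\|z\|)\frac{z}{\|z\|},\quad B_j(0)=0.
\end{equation}
Solving a quadratic equation gives the explicit form
\[
B_j(z)=\frac{2\kappa_jz}{\chi+\sqrt{\chi^2+4\tau\lambda_j\kappa_j\|z\|}},\qquad \chi=\eps_j+\tau\lambda_j\kappa_j-\|z\|.
\]
For $\tau=0$ this is the barrier $\kappa_jz/(\eps_j-\|z\|)$ on $\|z\|<\eps_j$. For $\tau>0$ it is the Yosida approximation of that barrier, which is defined on all of $\R^m$.

Let $K_1(t)=\{z\in\R^m: |z_i|\le\psi_i(t)-\eps_1\text{ for all }i\}$, and let $K_j(t)=\{0\}$ for $j\ge2$. Denote by $Z_j(t,z)$ the difference between $z$ and its projection onto $K_j(t)$. Thus $Z_1$ is a componentwise dead zone, and $Z_j(t,z)=z$ for $j\ge2$. Put $Y_j(t,z)=B_j(Z_j(t,z))$ and
\begin{equation}\label{eq:casc}
e_1(t,x)=x_1-y_d(t),\qquad a_j(t,x)=Y_j(t,e_j(t,x)),\qquad e_{j+1}(t,x)=x_{j+1}+a_j(t,x).
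\end{equation}
The proposed controller is
\begin{equation}\label{eq:U}
u(t)=-S^{-1}a_n\big(t,x(t-\tau_s(t))\big),\qquad t\ge0.
\end{equation}
It is a static function of the current time and the received measurement, so it needs no time stamps.

If the delays are known constants with $\tau_s+\tau_u=\tau$, one may instead use
\begin{equation}\label{eq:K}
u(t)=-S^{-1}v(t-\tau_s),\qquad v(t)=Y_n\big(t,e_n(t,x(t))-J(t)\big),\qquad J(t)=\int_{t-\tau}^tv(t')\dd t'
\end{equation}
for $t\ge0$, where $v(t)=0$ for $t<0$. The term $J$ is the usual predictor for an integrator~\cite{Artstein}; cf.\ also~\cite{BiRo,BBHR}.

Two properties of $Y_j$ will be used. First, for $\tau>0$ the function $R_j^{-1}$ vanishes at zero and has slope in $(0,1/(\tau\lambda_j)]$. Hence $Y_j$ is Lipschitz in $z$ with constant $1/(\tau\lambda_j)$, and in $t$ with constant $\|\dot\psi\|_\infty/(\tau\lambda_j)$. Second, with $b=\|Y_j(t,z)\|$, we have
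\begin{equation}\label{eq:res}
\|Z_j(t,z)-\tau\lambda_jY_j(t,z)\|=\frac{\eps_jb}{\kappa_j+b}<\eps_j.
\end{equation}
Accordingly, we define the \emph{correction term} by $I(t)=-\tau\lambda_1a_1(t,x(t))$. The one exception is controller~\eqref{eq:K} with $n=1$, for which $I=-\tau\lambda_1v-J$.

It remains to select the $\lambda_j$. For~\eqref{eq:U} take $\lambda_n\ge\ee$ and put $\Lambda=\lambda_n$. For~\eqref{eq:K} take any $\lambda_n>0$ and put $\Lambda=1+\lambda_n$. If $n\ge2$, let $N=n-2$, choose $k_1,\dots,k_N>0$ and write
\[
Q(p)=\prod_{i=1}^N(p+k_i)=\sum_{j=2}^nc_jp^{j-2},\qquad \mu=\sum_{i=1}^N\frac1{k_i}.
\]
For $n=2$ this means $Q=1$ and $\mu=0$. Then take
\begin{equation}\label{eq:lam}
\lambda_1>2\mu,\qquad \lambda_j=c_{j+1}/c_j\quad(2\le j\le n-1).
\end{equation}

\section{Main results}

The feasibility condition involves some constants that depend only on the design. For $n=1$ let $\beta_1=1$ and $\rho=0$. For $n\ge2$ let $\Delta=\lambda_1-2\mu$, $\Gamma_i=\|p^i/Q\|_1$, $\bar\Gamma=\|p(1-p^N/Q)\|_1$ and
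\begin{equation}\label{eq:beta}
\beta_1=\frac{\Gamma_0\lambda_1^2}{\Delta},\quad
\beta_2=\frac{2\Gamma_0\lambda_1}{\Delta},\quad
\beta_j=\Gamma_{j-2}+\frac{2\Gamma_{j-3}}{\Delta}\ \ (3\le j\le n),\quad
\rho=\bar\Gamma+\frac{2\Gamma_N}{\Delta}.
\end{equation}
Put $\beta(\tau)=\big(\sum_{j=1}^n\beta_j^2\tau^{2(n+1-j)}\big)^{1/2}$.

\begin{assumption}\label{A4}
The number $\tau_0>0$ satisfies $\Lambda\big(\rho+L\beta(\tau_0)\big)<1-\theta$.
\end{assumption}

The size of the data is measured by
\begin{align*}
D={}&d_0+d\bar\eta+(L+\ell)(\|y_d\|_\infty+\|\psi\|_\infty)+\|\dot y_d\|_\infty+\|\dot\psi\|_\infty\\
&+\|a_1(0,\varphi(0))\|+\tau^{-1}\|\varphi_1-\varphi_1(0)\|_\infty+\sum_{j=2}^n(\eps_j+\|\varphi_j\|_\infty).
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{A4} hold. There are $c_*,C>0$, depending only on $n,\theta,L,\tau_0$ and the numbers $k_i,\lambda_j$, with the following property. Let~\eqref{eq:sys} satisfy Assumptions~\ref{A1}--\ref{A3} with $0<\tau\le\tau_0$ and $\ell\tau\le c_*$. Apply controller~\eqref{eq:U}, or controller~\eqref{eq:K} if the delays are known constants with sum $\tau$. Then, for every continuous history $\varphi$:
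\begin{enumerate}
\item[(i)] the closed loop has a unique maximal solution, and it is global;
\item[(ii)] $x$, $\eta$, $u$ and all controller signals are bounded;
\item[(iii)] for all $t\ge0$ and $i=1,\dots,m$,
\[
|y_i(t)-y_{d,i}(t)+I_i(t)|<\psi_i(t)\qquad\text{and}\qquad\|I(t)\|\le CD\tau;
\]
\item[(iv)] if $CD\tau(\kappa_1+CD)<\eps_1\kappa_1$, then the nominal objective~\eqref{eq:goal} holds.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:D}
If~\eqref{eq:goal} holds at $t=0$, we can choose $\eps_1$ so that $y(0)-y_d(0)\in K_1(0)$. Then $a_1(0,\varphi(0))=0$, and $D$ does not depend on $\eps_1$ or $\kappa_1$. If moreover $\varphi_1$ is Lipschitz, then $D$ is bounded as $\tau\to0$, so the correction is $O(\tau)$. The condition in (iv) holds if $\kappa_1\ge CD$ and $\eps_1>2CD\tau$. Hence no correction is needed when the minimal width $\inf_{i,t}\psi_i(t)$ and the initial distance to the boundary both exceed $2CD\tau$.
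\end{remark}

We next make Assumption~\ref{A4} explicit and compare it with~\cite{BBHR}. Let $b_n=\binom{n}{\lfloor n/2\rfloor}$ and
\[
E_1=L,\qquad E_2=\sqrt5\,L+2,\qquad E_n=4\sqrt n\,L+\tfrac32\big(n+(n-2)^{3/2}\big)\quad(n\ge3).
\]

\begin{proposition}\label{prop:range}
(a) If $\Lambda\tau_0E_n<1-\theta$, then Assumption~\ref{A4} holds with the following choices: $\lambda_1=1/\tau_0$ for $n=2$, and $k_1=\dots=k_N=\frac32\tau_0$, $\lambda_1=4\mu$ for $n\ge3$. No choice is needed for $n=1$.

(b) In the notation of~\cite{BBHR}, put $\tau_0=\tau_s+\bar\tau_u$, $\theta=\sup\|G-S\|/s^*$ and $L=(1+\bar\gamma_1)\max_i\|d_i\|_\infty$. Then Assumption~3 of~\cite{BBHR} implies our Assumption~\ref{A3} and
\begin{equation}\label{eq:old}
\ee\,\tau_0E_n\le(n+3)\,b_n\,(nL+1)\,\tau_0<1-2\theta.
\end{equation}
\end{proposition}

Thus, for the same $L$ and bounded unmatched terms, controller~\eqref{eq:U} with $\Lambda=\ee$ handles every positive delay admitted in~\cite{BBHR} without knowing it. Note that $(n+3)b_n>2^n$, while $E_n$ grows polynomially in $n$.

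The next result allows arbitrary growth and an unbounded input matrix. It includes the delay-free case.

\begin{theorem}\label{thm:local}
Replace Assumptions~\ref{A1} and~\ref{A3} by the following two conditions.
\begin{enumerate}
\item[(H1)] For each $r>0$, the solutions of $\dot\eta=h(t,\xi,\eta)$, $\eta(0)=\eta^0$, are global and uniformly bounded over all continuous $\xi$ with $\|\xi\|_\infty\le r$.
\item[(H2)] An invertible $S$ is known such that, for each bounded set of states, there is $g>0$ with $v^\top GS^{-1}v\ge g\|v\|^2$ on that set, for all $t\ge0$ and all $v$.
\end{enumerate}
Fix $y_d,\psi,\eps_j,\kappa_j$ and arbitrary $\lambda_j>0$. Fix a continuous history $\varphi$ on $[-1,0]$ such that~\eqref{eq:casc} with $\tau=0$ is well defined at $(0,\varphi(0))$. Then there is $\tau_1\in(0,1]$ such that, for all $\tau\in[0,\tau_1]$ and all delays as in Assumption~\ref{A2}, controller~\eqref{eq:U} yields a global solution satisfying~\eqref{eq:goal}. Moreover, $x,\eta,u$ are bounded uniformly in $\tau$ and in the delays.
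\end{theorem}

We now turn to the limits of what can be achieved. For constant delays, a \emph{causal controller} is any deterministic rule that determines $u(t)$ from $t$ and $x|_{[-\tau,t-\tau_s]}$. It may use the delays and $S,\theta,L$.

\begin{theorem}\label{thm:conv}
Let the delays be constant with $\tau=\tau_s+\tau_u>0$, let $\varphi=0$, and fix a causal controller.

(a) If $\min\{n,2\}L\tau>1-\theta$, then there is a plant satisfying Assumptions~\ref{A1} and~\ref{A3}, with $f_j=0$ for $j<n$, for which the closed loop has no global solution with bounded $x$. Its internal dynamics are practically input-to-state stable with linear gain, as required in~\cite{BBHR}.

(b) For all $T\ge0$ and $d_0>0$ there is a plant satisfying Assumption~\ref{A1} with $\ell=d=0$, and with $G=S$, for which either the solution does not exist on $[0,T+\tau]$ or $|y_1(T+\tau)-y_{d,1}(T+\tau)|\ge d_0\tau$.
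\end{theorem}

By (b), the order $\tau$ in Remark~\ref{rem:D} is optimal, both for the correction and for the width of the envelope. For $L>0$, let $\tau^*(n,L,\theta)$ be the supremum of the sums of constant delays for which a single causal controller yields global bounded solutions for all plants and initial data satisfying Assumptions~\ref{A1} and~\ref{A3} with $\ell=0$.

\begin{corollary}\label{cor}
For every $\theta\in[0,1)$,
\[
\tau^*(1,L,\theta)=\frac{1-\theta}{L},\qquad \lim_{L\to\infty}L\,\tau^*(n,L,\theta)=\frac{1-\theta}{2}\quad(n\ge2).
\]
Under unknown measurable delays, controller~\eqref{eq:U} can be tuned to keep the same class bounded whenever $0<L\tau<(1-\theta)/\ee$ if $n=1$. If $n\ge2$, the same holds for $0<L\tau\le\vartheta$, for each fixed $\vartheta<(1-\theta)/(2\ee)$ and all sufficiently large $L$.
\end{corollary}

\begin{remark}\label{rem:source}
Assumption~\ref{A1} is stricter than its counterpart in~\cite{BBHR} in two respects. In both, \cite[Thm.~1]{BBHR} needs an amendment.

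First, no growth restriction is placed there on the unmatched terms. Take $n=2$, $m=1$, $f_1=x_1^2$, $f_2=0$, $G=S=1$, $\tau_s=0$, $\tau_u=\tau$ and $\varphi\equiv(2/\tau,0)$. For small $\tau$ and wide envelopes, all hypotheses of that theorem hold. Yet $x_2=0$ until the input arrives, so $x_1$ escapes at time $\tau/2$. This is the example of~\cite[Rem.~1]{BBHR}, moved to the first equation.

Second, the $d_i$ in~\cite{BBHR} bound the components of $f_n$, whereas our $d$ bounds the vector. The two agree for $m=1$, but in general the $L$ of Proposition~\ref{prop:range}(b) must be multiplied by $\sqrt m$. This factor cannot be dropped. Take $S=I_m$, $\theta=0$, $y_d=0$, $\tau_s=0$, a small $\tau_u=\tau$ and $L>1/\tau$. With $\nu=(1,\dots,1)^\top/\sqrt m$, the plant in the proof of Theorem~\ref{thm:conv}(a) has $(1+\bar\gamma_1)d_i=L/\sqrt m$. It therefore satisfies the hypotheses of~\cite[Thm.~1]{BBHR} for large $m$.
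\end{remark}

All proofs are given in the Appendix.

\section{Example}

We evaluate the guarantees analytically for the mass-on-car system~\cite{SB}, with the parameters used in~\cite{BBHR}. With $c=1/\sqrt2$, the model is
\[
5\ddot z_1+c\ddot z_2=u,\qquad c\ddot z_1+\ddot z_2+\dot z_2+2z_2=0,\qquad y=z_1+cz_2.
\]
In the coordinates $x=(y,\dot y)$ and $\eta_1=\dot y+c(2z_2+\dot z_2)$ it reads
\[
\dot x_1=x_2,\qquad \dot x_2=\tfrac89(x_2-\eta_1)+\tfrac19u,\qquad \ddot\eta_1+2\dot\eta_1+4\eta_1=4x_2.
\]
We have $\|4/(p^2+2p+4)\|_1=\coth(\pi/(2\sqrt3))<1.39$. Taking $\eta=(\eta_1,\epsilon\dot\eta_1)$ with small $\epsilon>0$, Assumption~\ref{A1} holds with $\ell=0$, $d=8/9$, $\gamma=1.4$ and $L=32/15$. For $\lambda_1=1.3/\tau_0$, Assumption~\ref{A4} follows from $6.63\,\Lambda\tau_0<1-\theta$.

For $S=1/9$ and $\theta=0$, controller~\eqref{eq:U} is thus certified for unknown measurable delays with $\tau\le0.055$. Controller~\eqref{eq:K} with $\lambda_2=0.05$ is certified for known constant delays with $\tau\le0.14$. With the same $L$, the condition of~\cite{BBHR} forces $\tau<0.019$ by~\eqref{eq:old}. If the actuator gain varies so that $G(t)\in[1/36,7/36]$, then $\theta=3/4$, and~\eqref{eq:U} is still certified for $\tau\le0.013$. The condition of~\cite{BBHR} excludes this gain range for every delay.

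\section{Conclusion}

Replacing the barriers of PPC by their Yosida approximations gives a memoryless controller that tolerates sufficiently small unknown measurable delays and any gain uncertainty $\theta<1$. Under linear growth the result is global, and the correction is bounded a priori. For bounded unmatched terms, the variant for known delays attains the optimal margin, exactly for $n=1$ and asymptotically as $L\to\infty$ for $n\ge2$. We have not optimized $c_*$ and $C$. The exact margin for $n\ge2$ and finite $L$ remains open, as does the best factor that can replace $1/\ee$ for unknown delays.

\section*{Appendix A -- Proof of Theorem~\ref{thm:main}}

We first estimate a single loop. The proof then has four phases. Phase~1 normalizes the delay, Phase~2 treats the first $n-1$ equations, Phase~3 treats the delayed equation, and Phase~4 closes the estimates. For a signal $w$, let $|w|_T$ be the essential supremum of $\|w\|$ on $[0,T]$.

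\begin{lemma}\label{lem}
Let $\tau=1$, fix $j$, and let $r:[0,T]\to[0,\lambda_j/\ee]$ be measurable. Let $\sigma:[0,T]\to\R^m$ be absolutely continuous. Put $\alpha(t)=Y_j(t,\sigma(t))$ for $t\ge0$ and $\alpha(t)=\alpha(0)$ for $t<0$. If $\dot\sigma(t)=w(t)-\alpha(t-r(t))$ almost everywhere, then
\[
|\alpha|_T\le\max\{\|\alpha(0)\|,\ |w|_T+\|\dot\psi\|_\infty\}.
\]
\end{lemma}

\begin{IEEEproof}
We drop the index $j$ and start with the scalar $1/\ee$ criterion. Let $\phi$ be locally absolutely continuous on $(-\infty,T]$, and constant and nonnegative on $(-\infty,0]$. Suppose that $F(t):=\lambda\dot\phi(t)+\phi(t-r(t))\ge0$ almost everywhere on $[0,T]$. We claim that $\phi\ge0$. Put $a=\ee/\lambda$, $\Phi(t)=\ee^{at}\phi(t)$ and $k(t)=\ee^{ar(t)}/\lambda$, so that $k(t)\le a$. Since $\Phi(t)=\int_{-\infty}^t\dot\Phi$, we have
\[
\dot\Phi(t)=a\Phi(t)-k(t)\Phi(t-r(t))+\frac{\ee^{at}F(t)}{\lambda}
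=\int_{-\infty}^t\big(a-k(t)\mathbf 1_{\{t'\le t-r(t)\}}\big)\dot\Phi(t')\dd t'+\frac{\ee^{at}F(t)}\lambda.
\]
As $\dot\Phi\ge0$ on $(-\infty,0)$, this is a Volterra equation for $\dot\Phi$ on $[0,T]$ with a bounded nonnegative kernel and a nonnegative integrable forcing term. Its Neumann series gives $\dot\Phi\ge0$, which proves the claim.

Now let $A=|\alpha|_T$ and
\[
V=\max\Big\{R(\|\alpha(0)\|),\ \frac{\eps A}{\kappa+A}+\lambda(|w|_T+\|\dot\psi\|_\infty)\Big\}.
\]
For a unit vector $\nu$ put $\phi_\nu(t)=\nu^\top\sigma(t)-\max_{z\in K(t)}\nu^\top z$, extended by $\phi_\nu(0)$ to $t<0$. The maximum is Lipschitz in $t$ with constant $\|\dot\psi\|_\infty$. Write $Z=Z(t,\sigma(t))$. By the characterization of the projection, $\phi_\nu\le\nu^\top Z$, with equality if $Z\ne0$ and $\nu=Z/\|Z\|$. Since $\|Z\|=R(\|\alpha\|)$, we have $\phi_\nu(0)\le V$. Moreover, \eqref{eq:res} gives $\phi_\nu-\lambda\nu^\top\alpha\le\eps A/(\kappa+A)$ on $(-\infty,T]$. Therefore
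\[
\lambda\dot\phi_\nu(t)+\phi_\nu(t-r(t))\le\lambda(|w|_T+\|\dot\psi\|_\infty)+(\phi_\nu-\lambda\nu^\top\alpha)(t-r(t))\le V.
\]
The claim, applied to $V-\phi_\nu$, yields $\phi_\nu\le V$ for every $\nu$. Hence $R(A)\le V$, which by~\eqref{eq:B} is the assertion.
\end{IEEEproof}

\emph{Phase 1}: The controller maps are globally Lipschitz, and in~\eqref{eq:K} we may regard $J$ as a state with $\dot J(t)=v(t)-v(t-\tau)$ and $J(0)=0$. The right-hand side of the closed loop is thus measurable in $t$, and bounded and Lipschitz on bounded sets of past trajectories over compact time intervals. Picard iteration gives a unique maximal solution on some $[0,\omega)$, and this solution is unbounded if $\omega<\infty$.

We pass to the time $t/\tau$ and rescale as follows:
\[
(x_j,e_j,\eps_j)\mapsto\tau^{j-2}(x_j,e_j,\eps_j),\qquad
(f_j,a_j,\kappa_j)\mapsto\tau^{j-1}(f_j,a_j,\kappa_j),
\]
\[
(y_d,\psi)\mapsto\tau^{-1}(y_d,\psi),\qquad (u,v)\mapsto\tau^{n-1}(u,v),\qquad J\mapsto\tau^{n-2}J.
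\]
The $x$-equations and the controllers keep their form, with $\tau$ replaced by $1$ and the same $\lambda_j$. The values of $a_1,\dot y_d,\dot\psi$ are unchanged. Until further notice all signals are the rescaled ones, while $\tau,\ell,L,D$ keep their original meaning. We write $e_j(t),a_j(t)$ for the values at $(t,x(t))$.

Fix $T>0$ in the interval of existence, and put $M=\|y_d\|_\infty+\|\psi\|_\infty$ and
\[
P=\|\dot y_d\|_\infty+\|\dot\psi\|_\infty+\|a_1(0)\|+\|\varphi_1-\varphi_1(0)\|_\infty+\sum_{j=2}^n(\eps_j+\|\varphi_j\|_\infty)+\sum_{j=1}^{n-1}|f_j|_T.
\]
The symbol $O(X)$ denotes a term whose norm is at most $X$ times a constant depending only on the parameters listed in the theorem. In particular, the constant is independent of $T$ and of $\tau\le\tau_0$. By the definition of $D$,
\begin{equation}\label{eq:PD}
P\le O(D)+\sum_{j<n}|f_j|_T,\qquad (L+\ell)\tau M\le D.
\end{equation}

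\emph{Phase 2}: For $n=1$, put $s=e_1$ and $\zeta=-\dot y_d$, and go to Phase~3. Let $n\ge2$. We have $\dot e_1=(f_1-\dot y_d+e_2)-a_1$. Lemma~\ref{lem} with $r=0$ and the Lipschitz property of $Y_1$ give
\begin{equation}\label{eq:a1}
|a_1|_T\le|e_2|_T+O(P),\qquad |\dot a_1|_T\le\frac2{\lambda_1}|e_2|_T+O(P).
\end{equation}
Put $\xi_2=e_2$, $\xi_j=x_j$ for $3\le j\le n$, and
\[
s=\sum_{j=2}^nc_j\xi_j,\qquad \zeta=\dot s-\dot x_n=c_2\dot a_1+\sum_{j=2}^{n-1}c_j(\xi_{j+1}+f_j).
\]
By~\eqref{eq:res} and~\eqref{eq:lam}, $c_{j+1}e_{j+1}=c_{j+1}x_{j+1}+c_je_j+O(\eps_j)$ for $2\le j\le n-1$. Summing and using $c_n=1$, we find
\begin{equation}\label{eq:ens}
e_n=s+O(P).
\end{equation}

For $n\ge3$ we have $\dot\xi_2=\xi_3+\dot a_1+f_2$, $\dot\xi_j=\xi_{j+1}+f_j$ for $3\le j<n$, and $\xi_n=s-\sum_{j=2}^{n-1}c_j\xi_j$. This is a linear system in companion form with the Hurwitz polynomial $Q$. Its initial state and the $f_j$ contribute $O(P)$ to each $\xi_j$ and to $\zeta$. The remaining part satisfies, in the Laplace domain, $\xi_j=p^{j-2}\xi_2-p^{j-3}\dot a_1$ for $j\ge3$, and hence $s=Q\xi_2-p^{-1}(Q-c_2)\dot a_1$. With transfer functions acting from zero initial state, we obtain
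\begin{equation}\label{eq:tf}
\begin{aligned}
e_2&=\frac1Q\,s+\frac{1-c_2/Q}{p}\,\dot a_1+O(P),\\
x_j&=\frac{p^{j-2}}Q\,s-\frac{c_2p^{j-3}}Q\,\dot a_1+O(P),\qquad 3\le j\le n,\\
\zeta&=p\Big(1-\frac{p^N}Q\Big)s+\frac{c_2p^N}Q\,\dot a_1+O(P).
\end{aligned}
\end{equation}
For $n=2$ these identities hold as well, because $e_2=s$ and $\zeta=\dot a_1$.

The function $c_2/Q$ is the Laplace transform of a probability measure with mean $\mu$, and $(1-c_2/Q)/p$ is the transform of its tail. Hence $c_2\Gamma_0=1$ and $\|(1-c_2/Q)/p\|_1=\mu$. By~\eqref{eq:a1} and~\eqref{eq:tf}, $|e_2|_T\le\Gamma_0|s|_T+(2\mu/\lambda_1)|e_2|_T+O(P)$, so that
\begin{equation}\label{eq:e2}
|e_2|_T\le\frac{\Gamma_0\lambda_1}\Delta|s|_T+O(P),\qquad c_2|\dot a_1|_T\le\frac2\Delta|s|_T+O(P).
\end{equation}
Furthermore, $x_2=e_2-a_1$, and $\|x_1\|\le M+\lambda_1\|a_1\|$ by~\eqref{eq:res}. Put $M_1=M$ and $M_j=0$ for $j\ge2$. Then~\eqref{eq:a1}, \eqref{eq:tf} and~\eqref{eq:e2} give, with the constants~\eqref{eq:beta},
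\begin{equation}\label{eq:xs}
|x_j|_T\le\beta_j|s|_T+M_j+O(P),\qquad|\zeta|_T\le\rho|s|_T+O(P).
\end{equation}

\emph{Phase 3}: Let $H=GS^{-1}$ and $v_*(t)=-Su(t-\tau_u(t))$. For every $n$ we have~\eqref{eq:ens} and
\[
\dot s=f_n+\zeta-Hv_*.
\]
Put $\sigma=s$ for controller~\eqref{eq:U} and $\sigma=s-J$ for controller~\eqref{eq:K}. Define $\alpha$ as in Lemma~\ref{lem} with $j=n$, and let $A=|\alpha|_T$. Note that $\alpha(0)=O(P)$. Indeed, $\alpha(0)=a_1(0)$ for $n=1$, and $\|\alpha(0)\|\le\|s(0)\|/\lambda_n$ for $n\ge2$.

\textit{Case I: controller~\eqref{eq:U}.} Let $t'=t-\tau_u(t)$. Put $t''=t'-\tau_s(t')$ if $t'\ge0$, and $t''=t'$ otherwise. Then $r(t)=t-t''$ is measurable, and $0\le r\le1\le\lambda_n/\ee$. We claim that $v_*(t)=\alpha(t'')+O(P)$. The map $a_n(t,x)$ is Lipschitz with constant $O(P)$ in $t$ and $O(1)$ in $x$, and there are three possibilities.
\begin{itemize}
\item If $t''\ge0$, then $v_*(t)=a_n(t',x(t''))=a_n(t'',x(t''))+O(P)$, and~\eqref{eq:ens} applies.
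\item If $t''<0\le t'$, then $t'\le1$ and $\varphi(t'')-\varphi(0)=O(P)$. Hence $v_*(t)=a_n(0,x(0))+O(P)=\alpha(0)+O(P)$.
\item If $t'<0$, then $v_*(t)=0$ and $\alpha(t'')=\alpha(0)=O(P)$.
\end{itemize}
This proves the claim. Since $\|H\|\le2$, it follows that
\[
\dot\sigma=w-\alpha(t-r(t)),\qquad w=f_n+\zeta+(I_m-H)\alpha(t-r(t))+O(P).
\]

\textit{Case II: controller~\eqref{eq:K}.} Here $v_*(t)=v(t-1)$, and $v=\alpha+O(P)$ on $[0,T]$ by~\eqref{eq:ens}. Since $\dot J(t)=v(t)-v(t-1)$, we get
\[
\dot\sigma=w-\alpha(t),\qquad w=f_n+\zeta+(I_m-H)v(t-1)+O(P),\qquad |J|_T\le A+O(P).
\]

In both cases Lemma~\ref{lem} gives $A\le|f_n|_T+|\zeta|_T+\theta A+O(P)$. By~\eqref{eq:res} and the definition of $\Lambda$, we have $|s|_T\le\Lambda A+O(P)$ if $n\ge2$, and $|x_1|_T\le M+\Lambda A+O(P)$ if $n=1$. Together with~\eqref{eq:xs}, this yields for every $n$
\begin{equation}\label{eq:xA}
|x_j|_T\le\beta_j\Lambda A+M_j+O(P),\qquad(1-\theta-\Lambda\rho)A\le|f_n|_T+O(P).
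\end{equation}

\emph{Phase 4}: In the rescaled variables, Assumption~\ref{A1} implies
\[
|f_n|_T\le L\Big(\sum_{j=1}^n\tau^{2(n+1-j)}|x_j|_T^2\Big)^{1/2}+O(D),\qquad
|f_j|_T\le\ell\sum_{i=1}^j\tau^{j+1-i}|x_i|_T+O(D)\quad(j<n).
\]
We insert~\eqref{eq:xA} and use the triangle inequality, \eqref{eq:PD} and $\tau\le\tau_0$. This gives
\[
|f_n|_T\le L\beta(\tau_0)\Lambda A+O(P+D),\qquad P\le O(D)+O\big(\ell\tau(A+P)\big).
\]
The first estimate, \eqref{eq:xA} and Assumption~\ref{A4} show that $A=O(P+D)$. Hence there are constants $C_1,C_2>0$, with the permitted dependence, such that
\[
A+P\le C_1D+C_2\ell\tau(A+P).
\]
Both $A$ and $P$ are finite. With $c_*=1/(2C_2)$ we conclude that $A+P\le2C_1D$ for every $T$.

By~\eqref{eq:xA}, $x$ is bounded. So is $\eta$, by Assumption~\ref{A1}, and so are all $e_j$ and $a_j$, as well as $v$, $J$ and $u$. This proves (i) and (ii).

Let $b(t)=\|a_1(t)\|$ if $n\ge2$, and $b(t)=\|\alpha(t)\|$ if $n=1$. Then $b=O(D)$, by~\eqref{eq:a1} and~\eqref{eq:e2} in the first case and by the bound on $A$ in the second. We return to the original variables. For a suitable $C$ we have $b\le CD$ and $\|I\|\le CD\tau$, and~\eqref{eq:res} gives
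\begin{equation}\label{eq:final}
|y_i(t)-y_{d,i}(t)+I_i(t)|\le\psi_i(t)-\frac{\eps_1\kappa_1}{\kappa_1+b(t)}.
\end{equation}
Both (iii) and (iv) follow.\hfill$\square$

\section*{Appendix B -- Proof of Theorem~\ref{thm:local}}

As $\tau\to0$, the values $a_j(0,\varphi(0))$ converge to those for $\tau=0$. Hence their norms are at most some $A_0$ for small $\tau$. A unique maximal solution exists as in Phase~1. For $\tau=0$ it is taken in the open set on which~\eqref{eq:casc} is defined. With $a_0:=-y_d$, and $H,v_*$ as in Phase~3, we have
\[
\dot e_j=w_j-a_j,\quad w_j=f_j+e_{j+1}+\dot a_{j-1}\quad(j<n),\qquad
\dot e_n=w_n-Hv_*,\quad w_n=f_n+\dot a_{n-1}.
\]

\emph{Step 1: choice of constants.} Suppose that $\|a_j(t)\|\le A_j$ on $[0,T]$ and $\tau\lambda_jA_j\le1$ for all $j$, where the $A_j$ are still to be chosen. By~\eqref{eq:res}, $\|e_1\|\le\|\psi\|_\infty+1$ and $\|e_j\|\le\eps_j+1$ for $j\ge2$. Thus $\bar x_j$ has a bound that involves only $A_1,\dots,A_{j-1}$.

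Put $l_j=(\kappa_j+A_j+1)^2/(\eps_j\kappa_j)$. Then $R_j'\ge1/l_j$ on $[0,A_j+1]$. Consequently, for every $\tau\ge0$,
\begin{equation}\label{eq:lip}
B_j\text{ is $l_j$-Lipschitz on the closed ball of radius }R_j(A_j)+1/l_j\text{ about }0.
\end{equation}
In particular, $\|\dot a_j\|\le l_j(\|w_j\|+A_j+\|\dot\psi\|_\infty)$ for $1\le j<n$. By induction, and by (H1) for $j=n$, we obtain bounds $\|w_j\|+\|\dot\psi\|_\infty\le W_j$ that involve only $A_1,\dots,A_{j-1}$. The constant $g$ of (H2) and a bound $\bar g$ on $\|H\|$ involve only $A_1,\dots,A_{n-1}$. None of these bounds depends on $\tau$ or $T$. We may therefore define recursively
\[
A_j=A_0+W_j+1\quad(j<n),\qquad A_n=A_0+2+(W_n+\bar g)/g.
\]
Applying~\eqref{eq:lip} successively along~\eqref{eq:casc}, we find $\delta>0$, independent of $\tau$, with the following property. If $t,t'\ge0$, $\|a_j(t,x)\|\le A_j$ for all $j$, $|t-t'|\le\delta$ and $\|x-x'\|\le\delta$, then
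\begin{equation}\label{eq:mod}
\|a_n(t',x')-a_n(t,x)\|\le1.
\end{equation}

\emph{Step 2: invariance.} Let $\tau$ be so small that $\tau\le\delta$, $\tau\lambda_jA_j\le1$ for all $j$, and the oscillation of $\varphi$ on $[-\tau,0]$ is at most $\delta/4$. Consider the inequalities
\begin{equation}\label{eq:boot}
\|a_j(t)\|\le A_j\quad(1\le j\le n),\qquad\max_{t''\in[t-\tau,t]}\|x(t)-x(t'')\|\le\delta.
\end{equation}
They are strict at $t=0$. Suppose that they hold on $[0,T]$. We show that they are strict there.

By~\eqref{eq:mod}, $\|v_*\|\le A_n+1$. Hence $\|\dot x\|\le V$ for a constant $V$ independent of $\tau$ and $T$. If also $V\tau\le\delta/4$, the last inequality in~\eqref{eq:boot} is strict.

Next put $z_j=Z_j(t,e_j)$. Then $\|z_j\|=R_j(\|a_j\|)$ is the distance from $e_j$ to $K_j(t)$, and $a_j$ is a positive multiple of $z_j$. Almost everywhere on $\{z_j\ne0\}$,
\[
\tfrac{\mathrm d}{\mathrm dt}\|z_j\|\le z_j^\top\dot e_j/\|z_j\|+\|\dot\psi\|_\infty.
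\]
For $j<n$ the right-hand side is at most $W_j-\|a_j\|$. As $R_j$ is increasing, it follows that $\|a_j\|\le\max\{A_0,W_j\}<A_j$.

For $j=n$, \eqref{eq:mod} gives $\|a_n(t)\|\le A_0+1$ when $t\le\tau$, and $\|v_*(t)-a_n(t)\|\le1$ when $t\ge\tau$. For $t\ge\tau$ the right-hand side is thus at most $W_n+\bar g-g\|a_n\|$. Hence $\|a_n\|\le\max\{A_0+1,(W_n+\bar g)/g\}<A_n$.

By continuity, \eqref{eq:boot} holds on the whole interval of existence. The solution is therefore bounded, and for $\tau=0$ it stays away from the poles of the barriers. So it is global. The bounds on $x$ and $\eta$ are uniform, and $\|Su\|\le A_n+1$ by~\eqref{eq:mod}. Finally, \eqref{eq:final} holds with $b=\|a_1\|\le A_1$ and $\|I\|\le\tau\lambda_1A_1$. This gives~\eqref{eq:goal} as soon as $\tau\lambda_1A_1(\kappa_1+A_1)<\eps_1\kappa_1$.\hfill$\square$

\section*{Appendix C -- Proof of Theorem~\ref{thm:conv}}

Put $v(t)=Su(t-\tau_u)$. This value is determined by the state up to time $t-\tau$. Hence closed-loop solutions are unique, by the method of steps. Moreover, two plants that agree before time $t$ receive the same input $v$ on $[0,t+\tau]$.

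(a) Let $n_*=\min\{n,2\}$. Choose $d,\gamma>0$ with $d(1+\gamma)=L$, taking $\gamma$ so large that
\[
\chi:=\Big(\frac{n_*d\gamma\tau}{1-\theta}\Big)^{1/4}>1.
\]
Fix a unit vector $\nu$ and consider
\begin{equation}\label{eq:chain}
\dot x_j=x_{j+1}\quad(j<n),\qquad\dot x_n=w(t)\nu+g(t)v(t).
\end{equation}

\emph{Step 1: construction of $w$ and $g$.} Let $t_0=0$, $W_k=d\chi^k$ and $X_k=\tau W_k/(1-\theta)$. At stage $k\ge0$, the pair $(w,g)$ has been defined on $[0,t_k)$. Continue it provisionally by the constant pair $(W_k,1-\theta)$. If the resulting closed loop has no global bounded solution, keep this continuation and stop.

Otherwise let $z=\nu^\top x_n$ along that solution. Switching to $(-W_k,1+\theta)$ at a time $t\ge t_k+1$ does not change $v$ on $[t,t+\tau]$. Since $z(t+\tau)-z(t)=\tau W_k+(1-\theta)\int_t^{t+\tau}\nu^\top v$, the switched solution satisfies
\begin{equation}\label{eq:switch}
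\tilde z(t+\tau)=z(t)+\frac{1+\theta}{1-\theta}\big(z(t+\tau)-z(t)\big)-2X_k.
\end{equation}
We average the right-hand side over $t\in[t_k+1,T]$ and let $T\to\infty$. The average of the increment $z(t+\tau)-z(t)$ tends to zero, because $z$ is bounded.
\begin{itemize}
\item If $n\ge2$, the average of $z$ also tends to zero, because $z$ is the derivative of the bounded function $\nu^\top x_{n-1}$. Hence $\tilde z(t+\tau)<-2X_k/\chi$ for some $t$. We switch at this $t$ and put $t_{k+1}=t+\tau$.
\item If $n=1$ and $|z(t)|>X_k/\chi$ for some $t\ge t_k+1$, we do not switch and put $t_{k+1}=t$.
\item If $n=1$ and there is no such $t$, the averages of $z$ are at most $X_k/\chi<X_k$. By~\eqref{eq:switch}, $\tilde z(t+\tau)<-X_k$ for some $t$. We switch there and put $t_{k+1}=t+\tau$.
\end{itemize}
In all cases $t_{k+1}\ge t_k+1$, $|w|=W_k$ on $[t_k,t_{k+1})$, and
\begin{equation}\label{eq:grow}
\gamma\|x(t_{k+1})\|>\gamma n_*X_k/\chi=\chi^{k+3}.
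\end{equation}
Whether or not the construction stops, we obtain piecewise constant $w,g$ for which~\eqref{eq:chain} has no global bounded closed-loop solution.

\emph{Step 2: realization as a plant.} Let $G=g(t)S$ and
\[
f_n(t,x,\eta)=\operatorname{sgn}(w(t))\min\{|w(t)|,\,d(|\eta|+1)\}\,\nu,\qquad\eta\in\R.
\]
These functions have the required regularity. They satisfy Assumption~\ref{A3} and the growth bound with $d_0=d$. By uniqueness, it suffices to find internal dynamics for which $d(|\eta|+1)\ge|w|$ along the constructed trajectory. If the construction stops at stage $k$, take $\dot\eta=\chi^k-\eta$ and $\eta^0=\chi^k$. Otherwise take
\[
\dot\eta=b(\gamma\|x\|)\,(\gamma\|x\|-\eta)_+-\epsilon(t)\eta,\quad\eta^0=0,\qquad
\epsilon(t)=\frac{\ln\chi}{t_{k+1}-t_k}\ \text{ on }[t_k,t_{k+1}),
\]
where $b>0$ is a nondecreasing locally Lipschitz function, specified below. We always have $\dot\eta\ge-\epsilon\eta$, with equality when $\eta\ge\gamma\|x\|$. Hence, for any input and any initial value,
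\[
|\eta(t)|\le|\eta(0)|\exp\Big(-\int_0^t\epsilon\Big)+\gamma\sup_{[0,t]}\|x\|.
\]
Since $\int_0^\infty\epsilon=\infty$, this is the required stability property.

By~\eqref{eq:grow}, $\gamma\|x\|\ge\chi^{k+3}$ on some interval $[t_{k+1}-\delta_k,t_{k+1}]$ with $\delta_k>0$. On this interval $\eta\ge0$ and $\dot\eta\ge b(\chi^{k+3})(\chi^{k+3}-\eta)-\eta\ln\chi$. Choosing each value $b(\chi^{k+3})$ large enough, we obtain $\eta(t_{k+1})\ge\chi^{k+2}$. Then $\eta\ge\chi^{k+1}$ on $[t_{k+1},t_{k+2}]$, so $d\eta\ge W_{k+1}$ there. On $[0,t_1)$ we have $|w|=d$. This proves (a).

(b) Take $G=S$, $f_1=\pm d_0\mathbf 1_{[T,T+\tau)}(t)(1,0,\dots,0)^\top$, all other $f_j=0$, and $h=-\eta$. The two plants receive the same input up to time $T+\tau$. If their solutions exist that long, the two values of $y_1(T+\tau)$ differ by $2d_0\tau$. One of them is then at distance at least $d_0\tau$ from $y_{d,1}(T+\tau)$.\hfill$\square$

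\section*{Appendix D -- Proofs of Proposition~\ref{prop:range} and Corollary~\ref{cor}}

\emph{Proposition~\ref{prop:range}(a)}: It suffices to show that $\rho+L\beta(\tau_0)\le\tau_0E_n$. This is immediate for $n=1$. For $n=2$ it follows from $\beta_1=\lambda_1$, $\beta_2=2$ and $\rho=2/\lambda_1$.

Let $n\ge3$, $Q=(p+k)^N$ and $U=p/(p+k)$. The function $(1-U)U^i=kp^i/(p+k)^{i+1}$ has the impulse response $k\ee^{-kt}\mathcal L_i(kt)$, where $\mathcal L_i$ is the $i$th Laguerre polynomial. These polynomials are orthonormal for the probability measure $\ee^{-t}\dd t$. The Cauchy--Schwarz inequality therefore gives $\|\sum_ir_i(1-U)U^i\|_1\le(\sum_ir_i^2)^{1/2}$ for real $r_i$. We also have $\|1/(p+k)\|_1=1/k$ and
\[
U^N=1-\sum_{i=0}^{N-1}(1-U)U^i,\qquad
p(1-U^N)=k\sum_{j=1}^NU^j=k\Big(N-\sum_{i=0}^{N-1}(N-i)(1-U)U^i\Big).
\]
It follows that
\begin{equation}\label{eq:lag}
\Gamma_i\le k^{i-N}\quad(i<N),\qquad\Gamma_N\le1+\sqrt N,\qquad\bar\Gamma\le k(N+N^{3/2}).
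\end{equation}
Now let $k=\frac32\tau_0$ and $\lambda_1=4N/k$, so that $\Delta=2N/k$. Then $\rho\le k(N+N^{3/2}+2)=\frac32\tau_0(n+N^{3/2})$. The numbers $\tilde\beta_j=\beta_j\tau_0^{n-j}$ satisfy
\[
\tilde\beta_1\le8N(\tfrac23)^{N+1}\le\tfrac{128}{27},\qquad
\tilde\beta_2\le\tfrac83,\qquad
\tilde\beta_j\le(1+\tfrac1N)(\tfrac23)^{n-j}\ \ (3\le j<n),\qquad
\tilde\beta_n\le2+\sqrt N.
\]
The indices $3\le j<n$ occur only if $N\ge2$, so the corresponding squares sum to at most $9/5$. Hence $\sum_j\tilde\beta_j^2\le22.5+7.2+1.8+4+5N\le16n$. Thus $\beta(\tau_0)\le4\sqrt n\,\tau_0$, as required.

\emph{Proposition~\ref{prop:range}(b)}: In this part, $\alpha,\delta,A,M,\mu$ have their meaning in~\cite{BBHR}. That is, $\alpha>0$, $\delta\in[0,1)$, the matrix $A$ consists of Jordan blocks of size $n$ with eigenvalue $-\alpha$, and $\|\ee^{At}\|\le M\ee^{-\mu t}$. The matrix $S$ is sign definite with constant $s^*$. Assumption~3 of~\cite{BBHR} reads
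\[
\sup\|G-S\|+(1-\delta)\tilde c\,\|S\|C_\tau<\tfrac{1-\delta}2s^*,\qquad
\tilde c=b_n\big(nL\bar\alpha+\max\{\alpha^n,1\}\big),
\]
where $\bar\alpha=\max\{\alpha^{n-1},1\}$. Any upper bound on $\dot\tau_u$ is nonnegative, because $\tau_u\ge0$ on $\R_{\ge0}$. The constant $C_\tau$ of~\cite{BBHR} therefore satisfies $C_\tau\ge M(1+\|A\|M/\mu)\tau_0$.

From $\|S^{-1}\|\le1/s^*$ we get $\|GS^{-1}-I_m\|\le\theta$. From $\|S\|\ge s^*$ we get $\theta+\tilde cC_\tau<1/2$. Moreover, $M\ge1$, $M/\mu\ge\|A^{-1}\|$ and $\|A\|\ge\alpha$. Each block of $-\alpha A^{-1}$ is upper triangular, with entries at least $1/\bar\alpha$ on and above the diagonal. Testing it with the vector of ones gives $\alpha\|A^{-1}\|\ge(n+1)/(2\bar\alpha)$. As $\tilde c\ge\bar\alpha b_n(nL+1)$, we obtain $\tilde cC_\tau\ge\frac12(n+3)b_n(nL+1)\tau_0$. This proves the second inequality in~\eqref{eq:old}.

For $n=1,2,3$, the first inequality reads $\ee L\le4L+4$, $\ee(\sqrt5L+2)\le20L+10$ and $\ee(4\sqrt3L+6)\le54L+18$, all of which hold. For $n\ge4$ we have $b_n\ge n(n-1)/2$ and $n+(n-2)^{3/2}\le n(n-2)$. The inequality then follows from $4\ee\sqrt n\le n(n+3)b_n$ and $3\ee(n-2)\le(n+3)(n-1)$.\hfill$\square$

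\emph{Corollary~\ref{cor}}: Theorem~\ref{thm:conv}(a) gives $L\tau^*\le(1-\theta)/\min\{n,2\}$. For the lower bounds we apply Theorem~\ref{thm:main}, with $\Lambda$ close to $1$ for~\eqref{eq:K} and with $\Lambda=\ee$ for~\eqref{eq:U}. For $n=1$, Assumption~\ref{A4} reads $\Lambda L\tau_0<1-\theta$, which settles this case.

For $n\ge2$ and $\epsilon>0$, we claim that some design has $\rho\le\epsilon$ and $\beta_n\le2+\epsilon$. For $n=2$, take $\lambda_1$ large. For $n\ge3$, take $Q=(p+k)(p+k^2)^{N-1}$ and put $W=p\big(1-(p/(p+k^2))^{N-1}\big)$. Then $W=0$ if $N=1$, and otherwise $\|W\|_1=O(k^2)$ by~\eqref{eq:lag}. We have
\[
\frac{p^N}Q=\frac p{p+k}-\frac W{p+k},\qquad p\Big(1-\frac{p^N}Q\Big)=\frac p{p+k}\,(k+W).
\]
Since $\|p/(p+k)\|_1=2$, it follows that $\Gamma_N\le2+O(k)$ and $\bar\Gamma=O(k)$ as $k\to0$. Choosing first $k$ small and then $\lambda_1$ large proves the claim.

Fix such a design and put $\tau_0=\vartheta/L$. Then $L\beta(\tau_0)\to\vartheta\beta_n$ as $L\to\infty$. Hence Assumption~\ref{A4} holds for all large $L$ if $\Lambda(\epsilon+(2+\epsilon)\vartheta)<1-\theta$. Since $\epsilon$ is arbitrary, every $\vartheta<(1-\theta)/(2\Lambda)$ is attained.\hfill$\square$

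\begin{thebibliography}{99}
\bibitem{Heemels} W.~P.~M.~H. Heemels, A.~R. Teel, N.~van de Wouw, and D.~Ne\v{s}i\'c, ``Networked control systems with communication constraints: Tradeoffs between transmission intervals, delays and performance,'' \emph{IEEE Trans. Autom. Control}, vol.~55, pp.~1781--1796, 2010.
\bibitem{KK} I.~Karafyllis and M.~Krstic, ``Nonlinear stabilization under sampled and delayed measurements, and with inputs subject to delay and zero-order hold,'' \emph{IEEE Trans. Autom. Control}, vol.~57, pp.~1141--1154, 2012.
\bibitem{ZhaoLin} C.~Zhao and W.~Lin, ``Global stabilization by memoryless feedback for nonlinear systems with a limited input delay and large state delays,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~3702--3709, 2021.
\bibitem{YuLin} X.~Yu and W.~Lin, ``Universal output feedback control of a class of uncertain nonlinear systems with unknown delays in state, input and output,'' \emph{Automatica}, vol.~174, art.~112135, 2025.
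\bibitem{IRS} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.
\bibitem{BIR} T.~Berger, A.~Ilchmann, and E.~P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol.~33, pp.~151--194, 2021.
\bibitem{BR08} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, pp.~2090--2099, 2008.
\bibitem{BR14} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, pp.~1217--1226, 2014.
\bibitem{LT} D.~Liberzon and S.~Trenn, ``The bang-bang funnel controller for uncertain nonlinear systems with arbitrary relative degree,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~3126--3141, 2013.
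\bibitem{Lanza} L.~Lanza, D.~Dennst\"adt, K.~Worthmann, P.~Schmitz, G.~D. \c{S}en, S.~Trenn, and M.~Schaller, ``Sampled-data funnel control and its use for safe continual learning,'' \emph{Syst. Control Lett.}, vol.~192, art.~105892, 2024.
\bibitem{PJ} C.~K. Paul and P.~Jagtap, ``Velocity-free funnel control of Euler--Lagrange systems: An artificial-delay approach,'' arXiv:2611.16707, 2026.
\bibitem{BiRo} L.~N. Bikas and G.~A. Rovithakis, ``Prescribed performance tracking of uncertain MIMO nonlinear systems in the presence of delays,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~96--107, 2023.
\bibitem{BBHR} T.~Berger, L.~N. Bikas, J.~Hachmeister, and G.~A. Rovithakis, ``Prescribed performance control of uncertain higher relative degree nonlinear systems in the presence of delays,'' arXiv:2509.08601, 2025.
\bibitem{CSL} H.~Cheng, Y.~Song, and F.~L. Lewis, ``Global tracking control with guaranteed performance for nonlinear systems driven by delayed inputs.'' Publication record: \url{https://scholars.ln.edu.hk/en/publications/global-tracking-control-with-guaranteed-performance-for-nonlinear/}
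\bibitem{Flores} G.~Flores, ``Delay-robust tracking control of quadruped robots via adaptive error bounds,'' arXiv:2612.04944, 2026.
\bibitem{Brezis} H.~Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{GL} I.~Gy\H{o}ri and G.~Ladas, \emph{Oscillation Theory of Delay Differential Equations: With Applications}. Clarendon Press, 1991.
\bibitem{DO} M.~A. Dahleh and Y.~Ohta, ``A necessary and sufficient condition for robust BIBO stability,'' \emph{Syst. Control Lett.}, vol.~11, pp.~271--275, 1988.
\bibitem{XG} L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, pp.~2203--2217, 2000.
\bibitem{Artstein} Z.~Artstein, ``Linear systems with delayed controls: A reduction,'' \emph{IEEE Trans. Autom. Control}, vol.~27, pp.~869--879, 1982.
\bibitem{SB} R.~Seifried and W.~Blajer, ``Analysis of servo-constraint problems for underactuated multibody systems,'' \emph{Mech. Sci.}, vol.~4, pp.~113--129, 2013.
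\end{thebibliography}
\end{document}
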